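# Blind Calibration of Noisy Nonlinear Sensors: Spectral Algorithms and Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind calibration, $M$ sensors with unknown distortion parameters measure $P$ unknown sparse signals of dimension $N$. Parameter counting and message passing experiments on multiplicative gains suggest that two or three signals are enough. We study how far this extends to general transfer functions, for Gaussian matrices and Gauss–Bernoulli signals of fixed density. To each sensor model we attach two exponents $k\le\bar k$ and the threshold
$$M_*=\max\big\{N,\ N^{k/2},\ \min\{N^{\bar k/2},\,N^k/P\}\big\}.$$
If $P$ is at least polylogarithmic and $M$ exceeds $M_*$ by a polylogarithmic factor, a polynomial-time algorithm reconstructs any given signal up to sign, with vanishing error. If $M\le M_*N^{-\varepsilon}$ and the sensors satisfy a noise condition, every estimator of degree $N^{\delta}$ in the readings fails, for some $\delta>0$. For a simple one-bit sensor at a large constant rate $M/N$, two signals carry enough information for partial reconstruction. Yet low-degree estimators need $N^{1-o(1)}$ signals, and $N\operatorname{polylog}N$ signals suffice in polynomial time.

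## 1 Introduction

Compressed sensing recovers a sparse signal from linear projections. A physical sensor returns a distorted version of its projection, and the distortion varies from one sensor to the next. Blind calibration tries to learn these distortions from the readings of several signals, none of which is known.

Schülke, Caltagirone, Krzakala and Zdeborová [1] posed this problem for an arbitrary transfer function and derived a message passing algorithm, C-AMP, at that level of generality. For noiseless multiplicative gains they gave the counting bound $\alpha\ge\rho P/(P-1)$, where $\alpha=M/N$ and $\rho$ is the signal density. They observed that C-AMP comes close to the limits set by this bound and by calibrated message passing with only two or three signals.

We ask whether so few signals can suffice for other transfer functions. For low-degree estimators the answer is no, even for sensors that are easy to use once calibrated. We find the exponent of the trade-off between sensors and signals for every transfer function that satisfies a noise condition.

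### 1.1 Setting

We use the model of [1]:
$$y_{\mu l}=h(z_{\mu l},d_\mu,w_{\mu l})\in\mathbb R,\qquad z_{\mu l}=f_\mu\cdot x_l,\qquad \mu\le M,\ l\le P .$$
The known matrix $F$ has rows $f_\mu$ and iid $\mathcal N(0,1)$ entries. The signals have entries $x_{il}=b_{il}g_{il}/\sqrt{\rho N}$, with $b_{il}\sim\mathrm{Bernoulli}(\rho)$ and $g_{il}\sim\mathcal N(0,1)$, so that $\|x_l\|\to1$. The parameters $d_\mu$ have law $P_D$ and the noises $w_{\mu l}$ have law $P_W$. All these variables are independent.

The density $\rho\in(0,1]$ and the sensor model $(h,P_D,P_W)$ are known and do not depend on $N$. Constants $C$ may depend on them. We take $N\to\infty$ with $M,P$ polynomially bounded, and write $L=\log N$.

**Two exponents.** Let $g\sim\mathcal N(0,1)$ and let $H_j$ be the orthonormal Hermite polynomials. For a Borel set $B$, put
$$\phi^B_d(z)=\mathbb P_w\big(h(z,d,w)\in B\big),\qquad \lambda_j^B(d)=\mathbb E_g\,\phi_d^B(g)H_j(g).$$
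The *histogram* of a sensor is the law $\pi_d$ of its reading on a standard Gaussian input, so $\pi_d(B)=\lambda_0^B(d)$. Define
$$k=\min\{j\ge1:\ \lambda_j^B(d)\text{ is not a.s. zero for some }B\},$$
$$\bar k=\min\{j\ge1:\ \mathbb E[\lambda_j^B(d)\mid\pi_d]\text{ is not a.s. zero for some }B\}.$$
Thus $k$ is the first informative order of a calibrated sensor, and $\bar k$ is that of a sensor of which only the histogram is known. We assume $k<\infty$, since otherwise the readings ignore the signal.

Every pair $k\le\bar k\le\infty$ occurs. To see this, take $y,d\in\{\pm1\}$ with $d$ uniform and $\mathbb E[y\mid z,d]=d\,\psi_k(z)+\psi_{\bar k}(z)$. Here $|\psi_j|\le1/4$, the first nonzero Hermite coefficient of $\psi_j$ has order $j$, and $\psi_\infty=0$.

**Noise condition.** Only the lower bounds use the following assumption.

> **(N)** There are a probability measure $Q$, a constant $\eta>0$ and a function $\bar p\in L^2(Q)$ such that, for all $z$ and $d$, the reading has a $Q$-density satisfying $\eta\le p_d(v|z)\le\bar p(v)$.

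It holds for quantized sensors in which every output has probability bounded below. It also holds for $y=h_0(z,d)+w$ with $|h_0|\le b$ and $w\sim\mathcal N(0,\Delta)$, $\Delta>0$: take $Q(dv)\propto e^{-(|v|+b)^2/2\Delta}dv$.

**Low-degree estimators.** An estimator has *degree at most $D$* if it is a sum of square-integrable functions, each depending arbitrarily on $F$ and on at most $D$ readings. For a target $t$, let
$$\mathrm{Corr}_D(t)=\sup_{\deg\hat t\le D}\ \mathbb E[t\,\hat t\,]\big/\sqrt{\mathbb E\,\hat t^{\,2}}.$$
The least mean squared error in this class is $\mathbb Et^2-\mathrm{Corr}_D(t)^2$. We use two targets, both insensitive to a global sign:
$$t_x=N\,x_{11}x_{21},\qquad t_d=\tau(d_1)\tau(d_2).$$
The first is a normalized off-diagonal entry of $x_1x_1^{\mathsf T}$. In the second, $\tau$ is any function with $|\tau|\le1$ and $\mathbb E[\tau(d)\mid\pi_d]=0$, that is, a feature of a sensor that its histogram does not predict.

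### 1.2 Relation to previous work

Convex and spectral methods for blind calibration [2, 3, 4] treat multiplicative gains and phases. General transfer functions are considered in [1, 5]. The state evolution of C-AMP for fixed $P$ is derived in [6].

For calibrated sensors, $k$ is the generative exponent of Damian, Pillaud-Vivien, Lee and Bruna [7], who identified the threshold $\max\{N,N^{k/2}\}$. For bounded $P$, blind calibration is a multi-index model [8, 9, 10, 11]. The closest work is [8], which gives algorithms and matching low-degree bounds for *detection* when the number of indices is bounded. Here $P$ may grow polynomially, the dependence on $P$ is the quantity of interest, and the lower bounds concern *estimation* directly.

Our lower bound uses the cumulant method of Schramm and Wein [12]. Lemma 7 adapts their argument to general channels and to functions of few coordinates, a class studied for testing in [13]. The reconstruction step combines tensor unfolding [14, 8] with standard spectral estimation [15].

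### 1.3 Contributions

Set
$$M_*=\max\big\{N,\ N^{k/2},\ \min\{N^{\bar k/2},\,N^k/P\}\big\}.$$
The *error* of an estimate $\hat u$ is $\min_\pm\|\hat u\pm x_1\|$. By symmetry, statements about $x_1$ apply to any given signal.

**Theorem 1.**

(a) *For every sensor model, if $P\ge L^{2k+5}$ and $M\ge M_*L^{2k+5}$, a polynomial-time algorithm has error tending to zero in probability.*

(b) *Assume (N) and fix $\varepsilon>0$. If $M\le M_*N^{-\varepsilon}$, then $\mathrm{Corr}_D(t_x)\to0$ for $D\le N^{\varepsilon/(16k+16)}$.*

Let $k\ge2$ and ignore logarithms. Not knowing the sensor parameters then at most *squares* the number of sensors required, from $N^{k/2}$ to $N^k$. When $\bar k\ge2k$, the full squaring occurs for low-degree estimators. This cost decreases as $1/P$ and disappears at $P=N^{k/2}$.

The obstruction is computational, as the next result shows.

**Theorem 2.** *For every sensor model there is $\alpha_0$ such that, for $P=2$ and $M\ge\alpha_0N$, exhaustive search finds a unit vector $\hat u$ with $\liminf\mathbb E(\hat u\cdot x_1)^2\ge1/5$. An unrestricted estimator then has correlation at least $1/5-o(1)$ with $t_x$.*

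In the proportional regime of [1], the sensor models fall into three classes. Below, "low-degree estimators fail" means that $\mathrm{Corr}_{N^\delta}(t_x)\to0$ for some $\delta>0$.

**Corollary 3.** *Let $M=\alpha N$ with $\alpha$ fixed.*

1. *If $k=1$ or $\bar k=2$, then $L^7$ signals give error at most $C/\sqrt\alpha+o_{\mathbb P}(1)$ in polynomial time.*
2. *If $k=2<\bar k$, then $NL^9$ signals give the same guarantee. Under (N), low-degree estimators fail for every $\alpha$ when $P\le N^{1-\varepsilon}$.*
3. *If $k\ge3$ and (N) holds, low-degree estimators fail for every $\alpha$ and $P$.*

The positive gains tested in [1] have $k=\bar k=1$. An example of the second class is a **window comparator of unknown polarity**:
$$y=d\,w\,\operatorname{sign}(|z|-z_0).\tag{1}$$
Here $z_0$ is the median of $|g|$, the polarity $d=\pm1$ is uniform, and $w=\pm1$ flips the output with a fixed probability in $(0,1/2)$. Both polarities have the same histogram, so $\bar k=\infty$. The response is even and
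$$\mathbb E[\operatorname{sign}(|g|-z_0)(g^2-1)]=\mathbb E|g^2-z_0^2|>0,$$
so $k=2$.

With known polarities, one signal is reconstructed with error $O(\alpha^{-1/2})$, by Proposition 6 below. One unknown bit per sensor raises the number of signals needed by low-degree estimators to $N^{1-o(1)}$. The same threshold governs the estimation of the polarities themselves, by Propositions 5 and 8.

## 2 The spectral calibration algorithm

The algorithm first estimates a weight for each sensor and then reconstructs the signal from the weighted readings.

We use two standard tools. Gaussian hypercontractivity states that a polynomial $R$ of degree $j$ in Gaussian variables satisfies $\|R\|_{L^p}\le(p-1)^{j/2}\|R\|_{L^2}$ for $p\ge2$. By [16, Theorem I], independent centered matrices $S_i$ of polynomial size satisfy
$$\mathbb E\Big\|\sum S_i\Big\|\le C\sqrt{L\,\mathsf v}+CL\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2},\tag{2}$$
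where $\mathsf v=\max\{\|\sum\mathbb ES_iS_i^{\mathsf T}\|,\|\sum\mathbb ES_i^{\mathsf T}S_i\|\}$.

A function has *rank at least $q$* if it is orthogonal to all polynomials of degree less than $q$ under the standard Gaussian measure. Ranks add under tensor products.

**Lemma 4.** *Let $\xi\sim\mathcal N(0,I+\Gamma)$ with $\|\Gamma\|_F\le1/2$, and let $\Psi$ have rank at least $q\ge1$. Then*
$$|\mathbb E\Psi(\xi)|\le\|\Psi\|_2\,(2\|\Gamma\|_F)^{q/2},$$
*where $\|\cdot\|_2$ is the standard Gaussian $L^2$ norm.*

*Proof.* Let $\Lambda$ be the density of $\xi$ relative to the standard Gaussian measure. Since $\mathbb Ee^{a\cdot\xi-\|a\|^2/2}=e^{a^{\mathsf T}\Gamma a/2}$, we have $\Lambda=\sum_j\Lambda_j$. Here $\Lambda_j$ has Hermite degree $2j$ and is homogeneous of degree $j$ in $\Gamma$.

Assume $\Gamma\ne0$ and put $s=1/(2\|\Gamma\|_F)\ge1$. The squared norm of the relative density of $\mathcal N(0,I+s\Gamma)$ is
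$$1+\sum_{j\ge1}s^{2j}\|\Lambda_j\|_2^2=\det(I-s^2\Gamma^2)^{-1/2}\le(3/4)^{-1/2}<2.$$
Hence $\sum_{2j\ge q}\|\Lambda_j\|_2^2\le s^{-q}$, and Cauchy–Schwarz concludes. ∎

Consider one signal and drop its index. Given $F$ and the support variables $b_i$, the $z_\mu$ together with $g_1,g_2$ are jointly Gaussian with covariance $I+\Gamma$. The entries of $\Gamma$ that can be nonzero are
$$\Gamma_{\mu\nu}=\frac1{\rho N}\sum_ib_iF_{\mu i}F_{\nu i}-\delta_{\mu\nu},\qquad \mathrm{Cov}(z_\mu,g_i)=\frac{b_iF_{\mu i}}{\sqrt{\rho N}}.$$
By Bernstein's inequality, over the randomness of $(F,b)$,
$$\text{each entry of }\Gamma\text{ has }L^p\text{ norm at most }Cp/\sqrt N\qquad(p\ge1).\tag{3}$$

Split the sensors into three equal groups $I_0,I_1,I_2$. Let $\mathcal F$ be generated by all the signals and by the rows, parameters and noises of $I_0$. Given a function $\omega$ with $|\omega|\le1$, we call estimates $\hat\omega_\mu\in[-1,1]$ *admissible for $\omega$* if both of the following hold:

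- For $\mu\notin I_0$, a common rule computes $\hat\omega_\mu$ from the row and readings of $\mu$ and those of $I_0$.
- For some $\mathcal F$-measurable sign $\sigma$, we have $M^{-1}\sum_\mu(\hat\omega_\mu-\sigma\omega(d_\mu))^2\to0$ in probability.

Given $\mathcal F$, the sensors outside $I_0$ are iid, together with their weights. We seek admissible weights for which
$$\beta:=\mathbb E[\omega(d)\lambda^B_j(d)]\ne0\tag{4}$$
for some $B$, with $j$ as small as possible.

### 2.1 Weights from histograms

Suppose $\bar k<\infty$, and choose $B$ such that $\mathbb E[\lambda^B_{\bar k}(d)\mid\pi_d]$ is not a.s. zero. The bounded variables $\pi_d(B')$, with $B'$ a rational half-line, generate the σ-field of $\pi_d$. Polynomials in them are therefore dense in its $L^2$ space. Hence some monomial $\omega(d)=\prod_i\pi_d(B_i)$ satisfies (4) with $j=\bar k$.

Let $\hat\omega_\mu$ be the same monomial in the empirical frequencies $P^{-1}\sum_l\mathbf 1\{y_{\mu l}\in B_i\}$. Given $(f_\mu,d_\mu)$, each frequency has variance at most $1/P$. By Lemma 4 and (3), its conditional mean differs from $\pi_{d_\mu}(B_i)$ by $o(1)$ in $L^2$. These weights are thus admissible whenever $P\to\infty$.

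### 2.2 Weights from pairs of sensors

To reach $j=k$ we use the weak correlations between different sensors. Choose $B$ such that $\lambda:=\lambda_k^B$ is not a.s. zero, and write $\boldsymbol\lambda=(\lambda(d_\mu))_\mu$.

Let $N_k=\binom Nk$ and $\Phi(f)=(\prod_{i\in J}f_i)_{|J|=k}$. Define a matrix $A$ with zero diagonal by
$$A_{\mu\nu}=\Phi(f_\mu)\cdot\Phi(f_\nu)/\sqrt{N_k}\qquad(\mu\ne\nu).$$
For $l\le P'=\lfloor P/2\rfloor$, let $Y_l$ be the diagonal matrix with entries $(\mathbf 1\{y_{\mu,2l-1}\in B\}-\mathbf 1\{y_{\mu,2l}\in B\})/\sqrt2$. Put
$$W=\frac{\sqrt{N_k}}{P'}\sum_{l\le P'}Y_lAY_l.$$
Let $(\theta,e)$ be the top eigenpair of $W_{I_0\times I_0}$, with the unit vector $e$ extended by zeros. Let $\hat\omega$ be $We/\sqrt\theta$, with its entries clipped to $[-1,1]$.

**Proposition 5.** *If $M\to\infty$ and $P\ge(1+N^k/M)L^{2k+4}$, then $\|W-\boldsymbol\lambda\boldsymbol\lambda^{\mathsf T}\|=o_{\mathbb P}(M)$. The weights $\hat\omega$ are admissible for $\omega=\lambda$, which satisfies (4) with $j=k$.*

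For the sensor (1), the signs of $\hat\omega$ therefore give all but $o_{\mathbb P}(M)$ of the polarities, up to a global flip.

*Proof.* **Step 1: the norm of $A$.** We use the usual decoupling argument [17]. For a uniformly random set $T$ of sensors, $A=4\,\mathbb E_TA_{T\times T^c}$, where the block is padded with zeros.

Fix $T$ and its rows. The columns of $A_{T\times T^c}$ are independent and centered. Since $\mathbb E\Phi\Phi^{\mathsf T}=I$, their covariance is
$$\Sigma=\operatorname{diag}\big(\|\Phi(f_\mu)\|^2/N_k\big)_{\mu\in T}+A_{T\times T}/\sqrt{N_k}.$$
So (2) applies to the sum over columns, with $\mathsf v\le M\|\Sigma\|$. Hypercontractivity with $p$ of order $L$ gives
$$\mathbb E\max_\mu\|\Phi(f_\mu)\|^2/N_k\le CL^k,\qquad \mathbb E\max_{\mu,\nu} A_{\mu\nu}^2\le CL^{2k}.$$
Hence $a=\mathbb E\|A\|$ satisfies
$$a\le C\sqrt{LM\big(L^k+a/\sqrt{N_k}\big)}+CL^{k+1}\sqrt M.$$
It follows that $a\le C(L^{k+1}\sqrt M+LM/\sqrt{N_k})$.

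**Step 2: fluctuations.** Given $(F,d)$, the matrices $Y_lAY_l$ are independent and have norm at most $\|A\|$. By (2) and Step 1,
$$\frac1M\,\mathbb E\big\|W-\mathbb E[W|F,d]\big\|\le \frac{Ca}M\sqrt{\frac{N_kL}{P}}\le C\Big(L^{k+3/2}\sqrt{\frac{N^k}{MP}}+\frac{L^{3/2}}{\sqrt P}\Big)\to0.$$

**Step 3: the entries of the mean.** Put $u_\mu=\phi^B_{d_\mu}-\lambda_0^B(d_\mu)$. For $\mu\neq\nu$,
$$\mathbb E[W_{\mu\nu}|F,d]=\sqrt{N_k}\,A_{\mu\nu}c_{\mu\nu},\qquad c_{\mu\nu}=\mathrm{Cov}\big(u_\mu(z_\mu),u_\nu(z_\nu)\mid F,d\big).$$
Let $G_{\mu\nu}=(f_\mu\cdot f_\nu-N\delta_{\mu\nu})/\sqrt N$. We claim that, with errors tending to zero in every $L^p$, $p<\infty$,
$$A_{12}=H_k(G_{12})+o(1),\qquad N^{k/2}c_{12}=\lambda(d_1)\lambda(d_2)\,q(G_{12},G_{11},G_{22})+o(1).\tag{5}$$
Here $q$ is a fixed polynomial, symmetric in its last two arguments, and $q-G_{12}^k$ has degree less than $k$ in $G_{12}$.

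For the first claim, put $a_i=F_{1i}F_{2i}/\sqrt N$. Then $N^{-k/2}\sqrt{N_k}A_{12}$ is the coefficient of $s^k$ in
$$\prod_i(1+sa_i)=\exp\Big(\sum_{r\ge1}\frac{(-1)^{r-1}s^r}{r}\sum_ia_i^r\Big).$$
The first power sum is $G_{12}$, the second tends to $1$, and the higher ones tend to $0$. The coefficient is therefore $H_k(G_{12})/\sqrt{k!}+o(1)$, and $N_k\sim N^k/k!$.

For the second claim, condition also on $b$, and let $\Gamma$ be the $2\times2$ block of sensors 1 and 2. By the generating function in Lemma 4, $\chi(\Gamma)=\mathbb EH_k(z_1)H_k(z_2)$ is a homogeneous polynomial of degree $k$ in which $\Gamma_{12}^k$ has coefficient 1. Likewise, $\chi_0(\Gamma_{\mu\mu})=\mathbb EH_k(z_\mu)$ is a multiple of $\Gamma_{\mu\mu}^{k/2}$ for even $k$, and zero for odd $k$.

The function $u_\mu-\lambda(d_\mu)H_k$ has rank at least $k+1$, so Lemma 4 gives
$$|\mathbb Eu_1(z_1)u_2(z_2)-\lambda(d_1)\lambda(d_2)\chi(\Gamma)|\le C\|\Gamma\|_F^{k+1/2},$$
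$$|\mathbb Eu_\mu(z_\mu)-\lambda(d_\mu)\chi_0(\Gamma_{\mu\mu})|\le C\|\Gamma\|_F^{(k+1)/2}.$$
Both bounds also hold for $\|\Gamma\|_F>1/2$, because $u_\mu$ is bounded. By (3), up to an $o(1)$ error, $N^{k/2}c_{12}$ equals $\lambda(d_1)\lambda(d_2)$ times
$$\mathbb E_b\chi(\sqrt N\Gamma)-\mathbb E_b\chi_0(\sqrt N\Gamma_{11})\;\mathbb E_b\chi_0(\sqrt N\Gamma_{22}).$$

Now $\sqrt N\Gamma=G+V$, where $V_{\mu\nu}=(\rho\sqrt N)^{-1}\sum_i(b_i-\rho)F_{\mu i}F_{\nu i}$. Given $F$, the matrix $V$ is centered. A joint cumulant of order $r\ge2$ of its entries is a constant times $N^{-r/2}$ times a sum of $N$ iid monomials in $F$. These cumulants, and hence all conditional moments of $V$, converge to constants in every $L^p$. Expanding the polynomials around $G$ proves (5).

**Step 4: the norm of the remainder.** Let $R$ have zero diagonal and entries
$$R_{\mu\nu}=H_k(G_{\mu\nu})\,q(G_{\mu\nu},G_{\mu\mu},G_{\nu\nu})/\sqrt{k!}-1.$$
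By (5), up to a matrix of Frobenius norm $o_{\mathbb P}(M)$,
$$\mathbb E[W|F,d]=\boldsymbol\lambda\boldsymbol\lambda^{\mathsf T}+\operatorname{diag}(\boldsymbol\lambda)R\operatorname{diag}(\boldsymbol\lambda).$$

The variables $(G_{\mu\nu})_{\mu\le\nu\le4}$ converge with all moments to independent Gaussians, which are standard off the diagonal. In this limit $R_{12}$ has mean zero given all the variables other than $G_{12}$. Indeed, $\mathbb EH_k(g)g^k=\sqrt{k!}$, and $H_k$ is orthogonal to lower powers. Therefore
$$\mathbb E\operatorname{tr}R^4\le M^4\,|\mathbb ER_{12}R_{23}R_{34}R_{41}|+O(M^3)=o(M^4).$$
So $\|R\|=o_{\mathbb P}(M)$, which proves the first assertion.

Finally, $\|\boldsymbol\lambda_{I_0}\|^2/M\to\mathbb E\lambda^2/3>0$. Eigenvector perturbation gives $\|We/\sqrt\theta-\sigma\boldsymbol\lambda\|=o_{\mathbb P}(\sqrt M)$ with $\sigma=\operatorname{sign}(e\cdot\boldsymbol\lambda)$. Clipping does not increase this error, since $|\lambda|\le1$. Also $\beta=\mathbb E\lambda^2>0$. ∎

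### 2.3 Reconstruction of the signal

**Proposition 6.** *Suppose we have admissible weights for some $\omega$ satisfying (4). If $j\le2$, a polynomial-time algorithm has error at most $C\sqrt{N/M}+o_{\mathbb P}(1)$. If $j\ge3$ and $M\ge N^{j/2}L^{j+3}$, a polynomial-time algorithm has error $o_{\mathbb P}(1)$.*

*Proof.* Let $\mathbf H_j(f)$ be the symmetric Hermite tensor. It satisfies $\langle\mathbf H_j(f),v^{\otimes j}\rangle=H_j(f\cdot v)$ for unit $v$, and
$$\mathbb E\langle\mathbf H_j(f),U\rangle^2\le\|U\|_F^2\quad\text{for every tensor }U.\tag{6}$$
Reshape it as an $N^a\times N^{j-a}$ matrix $\Xi(f)$, with $a=\lfloor j/2\rfloor$. For $i=1,2$, let $\hat T_i$ be the average over $\mu\in I_i$ of $\hat\omega_\mu\mathbf 1\{y_{\mu1}\in B\}\,\Xi(f_\mu)$.

Work conditionally on $\mathcal F$. Write $\hat T_i=T+Z_i$, where $T$ is the common mean. Then $Z_1$ and $Z_2$ are independent, and $\|T\|_F\le1$ by (6).

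Let $u=x_1/\|x_1\|$. With the exact weights $\sigma\omega(d_\mu)$, the mean would be
$$\sigma\,\mathbb E\big[\omega(d)\phi_d^B(\|x_1\|g)H_j(g)\big]\,u^{\otimes j}.$$
The expectation is continuous in $\|x_1\|$, by a change of variables, so it tends to $\beta$. By (6), using $\hat\omega_\mu$ changes the mean by at most $\mathbb E[(\hat\omega_\mu-\sigma\omega(d_\mu))^2\mid\mathcal F]^{1/2}=o_{\mathbb P}(1)$ in Frobenius norm. Hence $\|T-\sigma\beta u^{\otimes j}\|_F=o_{\mathbb P}(1)$.

Suppose $j\le2$. For each unit $v$, the quantity $\langle Z_1,v^{\otimes j}\rangle$ is an average of iid centered variables with bounded sub-exponential norm. Bernstein's inequality on a $1/4$-net gives $\|Z_1\|\le C\sqrt{N/M}$ with high probability when $M\ge N$. We output the normalized $\hat T_1$ if $j=1$, and its top singular vector if $j=2$. For $M<N$ the claim is trivial.

Suppose $j\ge3$, and let $U$ be a fixed matrix with $N^{j-a}$ rows and $r$ columns. By (6),
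$$\|\mathbb E\,\Xi UU^{\mathsf T}\Xi^{\mathsf T}\|\le r\|U\|^2,\qquad \|\mathbb E\,U^{\mathsf T}\Xi^{\mathsf T}\Xi U\|\le N^a\|U\|^2.$$
Hypercontractivity gives $\mathbb E\max_\mu\|\Xi(f_\mu)U\|_F^2\le CL^jN^ar\|U\|^2$. Since $M\ge N^a$, inequality (2) yields
$$\mathbb E\|Z_iU\|\le CL^{j/2+1}\|U\|\sqrt{(N^a+r)/M}.$$

We have $\hat T_1\hat T_2^{\mathsf T}-TT^{\mathsf T}=Z_1\hat T_2^{\mathsf T}+TZ_2^{\mathsf T}$. Apply the last bound to $Z_2$ with $U=I$ and $U=T^{\mathsf T}$, and to $Z_1$ with $U=\hat T_2^{\mathsf T}$. This gives
$$\mathbb E\|\hat T_1\hat T_2^{\mathsf T}-TT^{\mathsf T}\|\le CL^{j/2+1}\sqrt{N^a/M}+CL^{j+2}N^{j/2}/M\to0.$$
The top left singular vector of $\hat T_1\hat T_2^{\mathsf T}$ is therefore $\pm u^{\otimes a}+o_{\mathbb P}(1)$. Reshape it as an $N\times N^{a-1}$ matrix and output the top left singular vector of that matrix. ∎

*Proof of Theorem 1(a).* If $N^{\bar k/2}\le N^k/P$, then $\bar k\le2k$ and $M\ge\max\{N,N^{\bar k/2}\}L^{2k+5}$. We use Section 2.1 and Proposition 6 with $j=\bar k$. Otherwise $M\ge\max\{N,N^{k/2},N^k/P\}L^{2k+5}$, and we use Propositions 5 and 6 with $j=k$. ∎

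The positive statements of Corollary 3 follow from the case $j\le2$ of Proposition 6. The weights come from Section 2.1 when $\bar k=2$, and from Proposition 5 otherwise.

## 3 Lower bounds

### 3.1 A cumulant bound for general channels

**Lemma 7.** *Given a hidden variable $\Theta$, let finitely many readings $y_e$ be independent, with $Q$-densities $\eta\le p_e\le\bar p$. Let $t=t(\Theta)$ be square integrable. For a set $S$ of indices and $v\in\mathbb R^S$, let $\kappa_S(v)$ be the joint cumulant of $t$ and the variables $p_e(v_e)$, $e\in S$. Then*
$$\mathrm{Corr}_D(t)^2\le\sum_{|S|\le D}\eta^{-|S|}\,\|\kappa_S\|^2_{L^2(Q^S)}.$$

*Proof.* By truncation we may assume that the summands of $\hat t$ are bounded. Write its Hoeffding decomposition under $Q$ as $\hat t=\sum_{|T|\le D}\hat t_T(y_T)$, where $\hat t_T$ has $Q$-mean zero in each argument. With $p_T=\bigotimes_{e\in T}p_e$, define
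$$r_S=\sum_{T\supseteq S}\int\hat t_T\;p_{T\setminus S}\,dQ^{T\setminus S}.$$
This function of $y_S$ depends on $\Theta$ and has $Q$-mean zero in each argument.

Let $E_e$ denote integration of $y_e$ against $p_eQ$. Under the conditional law given $\Theta$, the Hoeffding component of $\hat t$ on $S$ is $\prod_{e\in S}(1-E_e)\,r_S$. For a function $r$ of one variable with $Q$-mean zero,
$$\int(r-E_er)^2p_e\,dQ\ \ge\ \eta\int(r-E_er)^2dQ\ \ge\ \eta\int r^2dQ.$$
Apply this in each coordinate in turn. Orthogonality of the components and Jensen's inequality then give
$$\mathbb E\,\hat t^{\,2}\ge\sum_S\eta^{|S|}\,\mathbb E\|r_S\|^2\ge\sum_S\eta^{|S|}\,\|\mathbb Er_S\|^2.$$

The moment–cumulant relation reads $\mathbb E[t\,p_T]=\sum_{S\subseteq T}\kappa_S\otimes\mathbb Ep_{T\setminus S}$. Hence
$$\mathbb E[t\,\hat t\,]=\sum_T\langle\hat t_T,\mathbb E[t\,p_T]\rangle=\sum_S\langle\kappa_S,\mathbb Er_S\rangle.$$
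Cauchy–Schwarz concludes. ∎

### 3.2 The trade-off between sensors and signals

Put $m=\min\{\bar k,2k\}$. Replacing $\bar k$ by $m$ does not change $M_*$.

**Proposition 8.** *Assume (N). For $t\in\{t_x,t_d\}$ and all $M,P,D$,*
$$\mathrm{Corr}_D(t)^2\le CD^{4k+4}\Big(\frac M{N^{m/2}}+\frac{\sqrt{P(M+P)}}{N^{k/2}}\Big).\tag{7}$$
*Moreover, for every $P$,*
$$\mathrm{Corr}_D(t_x)^2\le CD^{4k+4}\,M/N^{k/2}.\tag{8}$$

*Proof.* We reveal all the histograms to the estimator, and condition on $\mathcal G=(F,\pi_{d_1},\dots,\pi_{d_M})$. The $d_\mu$ and the $x_l$ remain independent, and $\mathbb E[t|\mathcal G]=0$. Applying Lemma 7 conditionally, and then Cauchy–Schwarz over $\mathcal G$, gives
$$\mathrm{Corr}_D(t)^2\le\sum_{1\le|S|\le D}\eta^{-|S|}\,\mathbb E\|\kappa_S\|^2,\tag{9}$$
where $S$ ranges over sets of pairs $(\mu,l)$.

Define
$$u_{d,v}(z)=p_d(v|z)-\mathbb E_g\,p_d(v|g),\qquad \bar u_{\pi,v}(z)=\mathbb E[u_{d,v}(z)\mid\pi_d=\pi].$$
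Both are bounded by $\bar p(v)$ in absolute value. For $Q$-almost every $v$, the following hold almost surely:

- The subtracted term is determined by $\pi_d$, since it is the density of $\pi_d$ at $v$.
- The function $u_{d,v}$ has rank at least $k$.
- The function $\bar u_{\pi_d,v}$ has rank at least $m$.

The last two statements follow by integrating the Hermite coefficients over $v\in B$, for $B$ a rational half-line. Constants do not affect cumulants of order two or more. In $\kappa_S$ we may thus replace the density of the reading $e=(\mu,l)$ by $u_{d_\mu,v_e}(z_{\mu l})$.

**Which sets contribute.** View $S$ as a bipartite graph between sensors and signals, with $n=|S|$ edges. For $t_x$, the *root* is signal 1. For $t_d$, it is the vertex obtained by merging sensors 1 and 2. If the graph, with the root included, is disconnected, then the variables split into two independent families and $\kappa_S=0$.

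Call a non-root sensor of degree one a *leaf*. Suppose the graph has $a$ leaves, $r$ other non-root sensors and $c$ non-root signals. Connectivity and a count of the sensor degrees give
$$a+r+c\le n,\qquad a+2r\le n.\tag{10}$$

**The size of a cumulant.** Expand $\kappa_S(v)$ as a sum of products of moments, indexed by the partitions of its $n+1$ variables. The absolute values of the coefficients sum to at most $(n+1)^n$.

The parameter of a leaf occurs in only one variable. It can therefore be integrated out of any moment containing that variable, which replaces $u$ by $\bar u$. Give weight $m$ to the edge of each leaf and weight $k$ to every other edge. The total weight is
$$q=ma+k(n-a)\le2kn.$$

Within a moment, condition on the remaining parameters and on the supports. The expectation then factorizes over signals. Let $\Gamma$ be the matrix of (3) for the sensors of $S$ together with $g_1,g_2$. Its dimension is at most $n+2$, and its law given $F$ is the same for every signal.

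By Lemma 4, a factor whose edges have total weight $q'$ is at most
$$(2\|\Gamma\|_F)^{q'/2}\prod_e\bar p(v_e)$$
in absolute value, the product running over its edges. There is an extra $1/\rho$ if the factor contains $t_x=b_1b_2g_1g_2/\rho$. When $\|\Gamma\|_F>1/2$ or $q'=0$, the same bound follows from $|u|,|\bar u|\le\bar p$ and $\mathbb E|g_1g_2|\le1$.

Average over the supports and multiply the factors. For $X\ge0$ and $s_i\ge0$, Jensen's inequality gives $\prod_i\mathbb EX^{s_i}\le\mathbb EX^{\sum s_i}$. Using also $|t_d|\le1$, we obtain
$$|\kappa_S(v)|\le\rho^{-1}(n+1)^n\;\mathbb E\big[(2\|\Gamma\|_F)^{q/2}\mid F\big]\prod_{e\in S}\bar p(v_e).$$
By (3), $\mathbb E(2\|\Gamma\|_F)^q\le(Cnq/\sqrt N)^q$. Since $q\le2kn$,
$$\mathbb E\|\kappa_S\|^2\le(Cn^{4k+2})^n\,N^{-q/2}.\tag{11}$$

**Summation.** For given $(n,a,r,c)$ there are at most $M^{a+r}P^c(n+2)^{2n}$ graphs. For given $n$ there are at most $(n+1)^3\le8^n$ triples $(a,r,c)$. By (10),
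$$M^{a+r}P^cN^{-q/2}\le\Big(\frac M{N^{m/2}}\Big)^a\,\frac{(MP)^rP^{\,n-a-2r}}{N^{k(n-a)/2}}\le\Big(\frac M{N^{m/2}}\Big)^a\Big(\frac{\sqrt{P(M+P)}}{N^{k/2}}\Big)^{n-a}.$$
Combining this with (9) and (11) gives $\mathrm{Corr}_D(t)^2\le\sum_{n=1}^D\vartheta^n$, where $\vartheta$ has the form of the right side of (7). If $\vartheta\le1/2$, the sum is at most $2\vartheta$. Otherwise $\mathrm{Corr}_D(t)^2\le\mathbb Et^2\le1\le2\vartheta$. This proves (7).

For (8), reveal all the $d_\mu$ as well. Variables attached to different signals are then independent, so only sets $S$ within signal 1 contribute. There are at most $M^n$ such sets of size $n$, and (11) holds for them with $q=kn$. The same summation finishes the proof. ∎

*Proof of Theorem 1(b).* Let $k\ge2$. If $M\le N^{(k-\varepsilon)/2}$, we use (8). Otherwise $M_*>N^{(k+\varepsilon)/2}$, so $M_*=\min\{N^{m/2},N^k/P\}$. In that case
$$M\le N^{m/2-\varepsilon},\qquad MP\le N^{k-\varepsilon},\qquad P\le N^{(k-\varepsilon)/2},$$
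and we use (7). In both cases $\mathrm{Corr}_D(t_x)^2\le CD^{4k+4}N^{-\varepsilon/2}\le CN^{-\varepsilon/4}$.

Let $k=1$. Then $M_*=N$ and $M=o(N)$, and we show that every estimator fails. Given $(F,d)$, only the $M$ readings of $x_1$ carry information about it. Comparing their law with $Q^M$ shows that this information is at most $M\log\|\bar p\|_{L^2(Q)}^2$.

The $\lfloor N/2\rfloor$ disjoint pairs of coordinates of $x_1$ are independent and play symmetric roles. The mutual information between $(x_{11},x_{21})$ and $(F,d,y)$ is therefore $O(M/N)$. By Pinsker's inequality, their joint law is within $o(1)$ of the product of the marginals in total variation.

Put $\hat t=\mathbb E[t_x|F,d,y]$. The variable $t_x\hat t$ is bounded in $L^2$ under both laws, because $\mathbb Et_x^4=O(1)$. Its mean is $\mathbb E\hat t^{\,2}$ under the joint law and $0$ under the product law. Hence $\mathbb E\hat t^{\,2}\to0$. ∎

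The negative statements of Corollary 3 follow, since in those cases $M_*\ge N^{1+\min\{\varepsilon,1/2\}}$.

### 3.3 Comparison with exhaustive search

*Proof of Theorem 2.* Take $B$ and $\lambda$ as in Section 2.2, and let $s_\mu=\mathbf 1\{y_{\mu1}\in B,\ y_{\mu2}\in B\}$. Given the row and the signals, $s_\mu$ has mean $\Psi(z_{\mu1},z_{\mu2})$, where
$$\Psi(z,z')=\mathbb E_d\,\phi_d^B(z)\phi_d^B(z').$$
Its Hermite coefficient $\Psi_{k,k}$ equals $\mathbb E\lambda^2>0$. For orthonormal $u_1,u_2$ and a unit vector $v$,
$$\mathbb E\,\Psi(f\cdot u_1,f\cdot u_2)H_{2k}(f\cdot v)=\psi(v\cdot u_1,v\cdot u_2),$$
where
$$\psi(s,s')=\sum_{i=0}^{2k}\binom{2k}i^{1/2}\Psi_{i,2k-i}\,s^is'^{\,2k-i}.$$
This homogeneous polynomial is nonzero. Let $\gamma>0$ be the maximum of $|\psi|$ on the unit disc.

Choose a bounded function $\tilde H$ with $\|\tilde H-H_{2k}\|_2\le\gamma/10$. Choose a net of the sphere, of size $e^{O(N)}$, fine enough that $|\psi(v\cdot u_1,v\cdot u_2)|$ reaches $0.9\gamma$ on it for every orthonormal pair. Let $\hat u$ maximize
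$$\Big|\frac1M\sum_\mu s_\mu\tilde H(f_\mu\cdot v)\Big|$$
over $v$ in the net.

Let $u_1,u_2$ be the Gram–Schmidt vectors of $x_1,x_2$, so that $\|x_i-u_i\|\to0$. Replacing $x_i$ by $u_i$ changes $\Psi(f\cdot x_1,f\cdot x_2)$ by $o(1)$ in $L^2$, as one sees by approximating $\Psi$ with continuous functions. Hoeffding's inequality and a union bound now apply. For $M\ge\alpha_0N$, with high probability all the empirical averages are within $\gamma/4$ of $\psi(v\cdot u_1,v\cdot u_2)$.

On this event $|\psi(\hat u\cdot u_1,\hat u\cdot u_2)|\ge0.4\gamma$. By homogeneity,
$$(\hat u\cdot u_1)^2+(\hat u\cdot u_2)^2\ge0.4^{1/k}\ge0.4.$$
The rule is symmetric in the two signals, so $\liminf\mathbb E(\hat u\cdot x_1)^2\ge1/5$.

For the last assertion, run the rule after a random permutation of the coordinates, undo the permutation, and set $\hat t=N\hat u_1\hat u_2$. Then $\mathbb E\hat t^{\,2}\le N/(N-1)$, and
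$$\mathbb E[t_x\hat t\,]=\frac N{N-1}\,\mathbb E\Big[(\hat u\cdot x_1)^2-\sum_i\hat u_i^2x_{i1}^2\Big]\ge\frac15-o(1).\qquad∎$$

## 4 Conclusion

For Gaussian matrices and Gauss–Bernoulli signals, two exponents of a noisy sensor model determine the trade-off between sensors and signals. A polynomial-time algorithm attains it once the number of signals is polylogarithmic, and low-degree estimators cannot improve it by any power of $N$. The economy of signals observed in [1] for multiplicative gains does not extend to low-degree estimation with general transfer functions. At a fixed measurement rate, the sensor (1) requires almost $N$ signals.

The lower bound allows arbitrary preprocessing of $F$ and of each reading. It covers power iterations on matrices with bounded-degree entries, and any fixed number of message passing steps with polynomial updates of fixed degree. It is not a bound on all polynomial-time algorithms, and it does not directly cover the non-polynomial updates of C-AMP. Removing the noise condition and finding the sharp constant in the regime $MP\asymp N^k$ remain open.
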